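# A Short Analysis of a Weighted Full Nesterov-Todd Step Algorithm for Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Kheirfam's iteration bound for weighted path following with full Nesterov-Todd steps. The proof rests on one linear identity for the scaled iterate. It covers every symmetric cone, with the original starting conditions and parameters, provided that the scaling is updated in product form. This proviso changes no iterate for linear optimization or for targets on the central path, so in those cases the theorem is proved as printed. For general weights the printed theorem is false: on a 2 × 2 semidefinite problem, the printed algorithm leaves the cone.

**Keywords** Symmetric cone optimization · Nesterov-Todd scaling · Weighted path · Cayley transform · Iteration bound

**Mathematics Subject Classification** 90C51 · 90C25

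## 1 Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathcal J$ of rank $r$, and put $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$. For a surjective linear map $A:\mathcal J\to\mathbb R^m$, we study the primal-dual pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\tag{CP}$$

$$\max\{b^\top y: A^*y+s=c,\ s\in\mathcal K\}.\tag{CD}$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s\in\operatorname{int}\mathcal K$.

Target-following methods for linear optimization (LO) were developed by Jansen et al. [6], and Darvay [2] gave a weighted method with a square-root search direction. Sturm and Zhang [14] introduced weighted centers for semidefinite optimization. Chua [1] built a target-following framework for symmetric cones from triangular automorphisms, and E.-Nagy et al. [3] recently treated products of symmetric cones by parabolic targets. For the central path, Wang and Bai [15] analyzed the square-root direction with the scaling of Nesterov and Todd (NT) [8], while Permenter [9] gave an elementary analysis of a different method that moves along geodesics.

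Kheirfam [7] carried Darvay's weighted method over to (CP) and (CD). His main result [7, Theorem 5.2] is the iteration bound

$$\mathcal O\left(\sqrt r\,\frac{\lambda_{\max}(\bar v^0)}{\lambda_{\min}(\bar v^0)}\log\frac{\langle x^0,s^0\rangle}{\epsilon}\right),\tag{1.1}$$

for a strictly feasible start close to the initial target $\bar v^0$. The argument expands the Jordan product of the iterates along the step. It then uses a homotopy lemma from [15], two similarity lemmas, an eigenvalue inequality of Sturm [10], and a division by a sum of two algebra elements.

Our proof needs none of these tools. After a full step, the scaled primal and dual variables are $\bar v+h$ and $\bar v-h$, where $\bar v$ is the target. If $T$ is the NT scaling of this pair, the new scaled iterate satisfies

$$v^+-\bar v=(I+T)^{-1}(I-T)h.\tag{1.2}$$

Both $h$ and $I-T$ are of the order of the old error, and quadratic convergence follows.

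One correction to [7] is unavoidable. The algorithm printed there recomputes a self-adjoint scaling at every iterate. This rotates the scaled iterate but not the target, and Section 6 shows that the next step can then be infeasible. We instead multiply the old scaling by $T$. The direction equations, parameters, starting conditions and stopping rule are those of [7]. With this change we prove (1.1) for all weights, together with the quadratic convergence estimate stated in [7]. For LO and for the central path, the two algorithms have the same iterates.

Several ingredients are borrowed. The analysis of NT steps in the scaled space goes back to Sturm and Zhang [13, 14], and updating the scaling in product form is a numerical device of Sturm [11]. The use of $d_x-d_s$ and the final iteration count follow [2, 7]. We have not found the argument through (1.2) in earlier work.

Section 2 collects the background. Sections 3 and 4 define the directions and the algorithm, and Section 5 contains the proof. Section 6 gives the counterexample, and Section 7 concludes.

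## 2 Euclidean Jordan Algebra

The following standard facts are in [4, Chaps. II and III]. The cone $\mathcal K$ is closed, convex and pointed, and consists of the elements whose eigenvalues are nonnegative. We write $u\preceq z$ for $z-u\in\mathcal K$. The identity element is $e$, and $\|u\|^2=\langle u,u\rangle=\sum_i\lambda_i(u)^2$.

The spectral decomposition gives $\pm u\preceq\|u\|e$ and $\lambda_{\min}(z)e\preceq z$. Hence

$$\pm u\preceq\frac{\|u\|}{\lambda_{\min}(z)}\,z\qquad(u\in\mathcal J,\ z\in\operatorname{int}\mathcal K).\tag{2.1}$$

For $u\in\operatorname{int}\mathcal K$, the quadratic representation $P(u):z\mapsto 2u\circ(u\circ z)-u^2\circ z$ is self-adjoint and positive definite, and it maps $\mathcal K$ onto $\mathcal K$. Moreover, $P(u)^{\pm1/2}=P(u^{\pm1/2})$.

**Lemma 2.1** (Lemma 3.2 in [5]) *For $x,s\in\operatorname{int}\mathcal K$ there is exactly one $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$.*

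We call $w$ the scaling point of $(x,s)$ and write $\mathrm{NT}(x,s):=P(w)^{1/2}$. Thus $T=\mathrm{NT}(x,s)$ is self-adjoint and positive definite, $T\mathcal K=\mathcal K$, and $T^{-1}x=Ts$.

We also use the classical Collatz–Wielandt bound, whose proof we recall.

**Lemma 2.2** *Let $M$ be a linear map with $M\mathcal K\subseteq\mathcal K$, and suppose that $Mz\preceq\rho z$ for some $z\in\operatorname{int}\mathcal K$. Then every positive eigenvalue $t$ of $M$ satisfies $t\le\rho$.*

*Proof* Let $Mu=tu$ with $u\ne0$, and let $\beta\ge 0$ be the least number with $\pm u\preceq\beta z$. It exists by (2.1) and closedness, and it is positive because $\mathcal K$ is pointed. Applying $M$ gives $\pm tu\preceq\beta\rho z$. By minimality, $\beta\rho/t\ge\beta$. ∎

## 3 The Scaled Space and the Search Directions

Let $(x,y,s)$ be strictly feasible. A *scaling* of $(x,s)$ is an invertible linear map $G$ on $\mathcal J$ with $G\mathcal K=G^*\mathcal K=\mathcal K$ and $G^{-1}x=G^*s$. An example is $\mathrm{NT}(x,s)$. The *scaled iterate* is

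$$v:=G^{-1}x=G^*s,\qquad\text{so that}\qquad\|v\|^2=\langle x,s\rangle.\tag{3.1}$$

The method steers $v$ towards a target $\bar v\in\operatorname{int}\mathcal K$. Targets $\sqrt\mu\,e$ correspond to the central path. The square-root direction of [2, 7] is defined by

$$AGd_x=0,\qquad G^*A^*\Delta y+d_s=0,\qquad d_x+d_s=2(\bar v-v).\tag{3.2}$$

Thus $d_x$ and $d_s$ are the projections of $2(\bar v-v)$ onto $\ker(AG)$ and its orthogonal complement. In particular, (3.2) has a unique solution, and $\langle d_x,d_s\rangle=0$. The full step is

$$x^+=G(v+d_x),\qquad y^+=y+\Delta y,\qquad s^+=(G^*)^{-1}(v+d_s).\tag{3.3}$$

By (3.2), it preserves the linear constraints of (CP) and (CD).

## 4 An Interior-Point Algorithm

As in [7], proximity to the target is measured by

$$\sigma(v,\bar v):=\frac{\|\bar v-v\|}{\lambda_{\min}(\bar v)}.$$

The algorithm takes a strictly feasible $(x^0,y^0,s^0)$, with scaled iterate $v^0=\mathrm{NT}(x^0,s^0)s^0$, and a target $\bar v^0\in\operatorname{int}\mathcal K$ such that

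$$\sigma(v^0,\bar v^0)\le\tfrac12,\qquad\|\bar v^0\|^2=\langle x^0,s^0\rangle.\tag{4.1}$$

The choice $\bar v^0=v^0$ always satisfies (4.1).

**Algorithm 1** Weighted path following with a product-form scaling

```text
Input: accuracy ε > 0; a start and a target satisfying (4.1);
       update parameter θ, by default λmin(v̄⁰) / (4 √r λmax(v̄⁰)).

(x, y, s) := (x⁰, y⁰, s⁰);   v̄ := v̄⁰;   G := NT(x, s)
while ⟨x, s⟩ ≥ ε
    v := G* s, and solve (3.2)
    (x, y, s) := (x⁺, y⁺, s⁺), as in (3.3)
    G := G · NT(v + d_x, v + d_s)                  (∗)
    v̄ := (1 − θ) v̄
end while
```

The algorithm of [7] is obtained by replacing line (∗) with $G:=\mathrm{NT}(x,s)$. We call it the *printed algorithm*.

## 5 Analysis of the Algorithm

Consider one iteration of Algorithm 1, starting from a strictly feasible triple with scaling $G$. Write $\sigma=\sigma(v,\bar v)$ and $\lambda=\lambda_{\min}(\bar v)$, and put $h:=\frac12(d_x-d_s)$. The last equation of (3.2) and the orthogonality of $d_x$ and $d_s$ give

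$$v+d_x=\bar v+h,\qquad v+d_s=\bar v-h,\qquad\|h\|=\|\bar v-v\|=\sigma\lambda.\tag{5.1}$$

### 5.1 Feasibility

**Lemma 5.1** *If $\sigma<1$, the full step is strictly feasible. With $T:=\mathrm{NT}(\bar v+h,\bar v-h)$, the map $GT$ is a scaling of $(x^+,s^+)$, and the new scaled iterate is*

$$v^+=T^{-1}(\bar v+h)=T(\bar v-h).\tag{5.2}$$

*Proof* By (2.1) and (5.1),

$$(1-\sigma)\bar v\preceq\bar v\pm h\preceq(1+\sigma)\bar v.\tag{5.3}$$

So $\bar v\pm h\in\operatorname{int}\mathcal K$, and hence $x^+,s^+\in\operatorname{int}\mathcal K$. By (3.3), $(GT)^{-1}x^+=T^{-1}(\bar v+h)$ and $(GT)^*s^+=T(\bar v-h)$. These agree by the definition of $T$. ∎

### 5.2 Effect on the Proximity Measure

**Lemma 5.2** *If $\sigma<1$, then*

$$\sigma(v^+,\bar v)\le\frac{\sigma^2}{1+\sqrt{1-\sigma^2}}\le\sigma^2.$$

*Proof* Adding the equations $v^+=T(\bar v-h)$ and $Tv^+=\bar v+h$ gives

$$(I+T)(v^+-\bar v)=(I-T)h,$$

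which is (1.2). Put $\rho=(1+\sigma)/(1-\sigma)$. By (5.2) and (5.3),

$$T^{\pm2}(\bar v\mp h)=\bar v\pm h\preceq\rho\,(\bar v\mp h).$$

Lemma 2.2, applied to $T^2$ and to $T^{-2}$, places every eigenvalue $t$ of $T$ in $[\rho^{-1/2},\rho^{1/2}]$. As $T$ is self-adjoint,

$$\|v^+-\bar v\|\le\max_t\frac{|1-t|}{1+t}\,\|h\|\le\frac{\sqrt\rho-1}{\sqrt\rho+1}\,\sigma\lambda=\frac{\sigma^2\lambda}{1+\sqrt{1-\sigma^2}}.\qquad∎$$

### 5.3 Effect on the Duality Gap

For $\sigma<1$, equations (3.1) and (5.2) give

$$\langle x^+,s^+\rangle=\|v^+\|^2=\langle\bar v+h,\bar v-h\rangle=\|\bar v\|^2-\|h\|^2\le\|\bar v\|^2.\tag{5.4}$$

### 5.4 Updating the Target

**Lemma 5.3** *If $\sigma\le\frac12$ and $0<\theta\le\lambda/(4\|\bar v\|)$, then $\sigma(v^+,(1-\theta)\bar v)<\frac12$.*

*Proof* By (5.4) and the Cauchy–Schwarz inequality, $\langle\bar v-v^+,\bar v\rangle\ge0$. Together with Lemma 5.2, this yields

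$$\|(1-\theta)\bar v-v^+\|^2\le\|\bar v-v^+\|^2+\theta^2\|\bar v\|^2\le\frac{\lambda^2}{16}+\frac{\lambda^2}{16}.$$

Since $\lambda\le\|\bar v\|$, we have $1-\theta\ge\frac34$. The new proximity is therefore at most $\sqrt2/3<\frac12$. ∎

### 5.5 Complexity Bound

**Theorem 5.1** *Assume (4.1), $0<\epsilon<\langle x^0,s^0\rangle$ and $0<\theta\le\lambda_{\min}(\bar v^0)/(4\|\bar v^0\|)$. Then all iterates of Algorithm 1 are strictly feasible, and it stops with $\langle x,s\rangle<\epsilon$ after at most*

$$1+\left\lceil\frac1{2\theta}\log\frac{\langle x^0,s^0\rangle}{\epsilon}\right\rceil$$

*iterations. The default value of $\theta$ is admissible, and for it this number is*

$$1+\left\lceil2\sqrt r\,\frac{\lambda_{\max}(\bar v^0)}{\lambda_{\min}(\bar v^0)}\log\frac{\langle x^0,s^0\rangle}{\epsilon}\right\rceil.$$

*Proof* Iteration $k+1$ uses the target $(1-\theta)^k\bar v^0$, so the ratio $\lambda_{\min}(\bar v)/\|\bar v\|$ never changes. By Lemmas 5.1 and 5.3 and induction, all iterates are strictly feasible and every iteration starts with $\sigma\le\frac12$.

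For $k\ge1$, (5.4) bounds the duality gap after iteration $k+1$ by

$$(1-\theta)^{2k}\|\bar v^0\|^2<\exp(-2k\theta)\,\langle x^0,s^0\rangle.$$

The right-hand side is at most $\epsilon$ once $2k\theta\ge\log(\langle x^0,s^0\rangle/\epsilon)$. The default $\theta$ is admissible because $\|\bar v^0\|\le\sqrt r\,\lambda_{\max}(\bar v^0)$. ∎

**Remark 5.1** The largest admissible $\theta$ replaces the factor $\sqrt r\,\lambda_{\max}(\bar v^0)$ in (1.1) by $\|\bar v^0\|$, which can be smaller by a factor close to $\sqrt r$.

### 5.6 Relation to the Printed Algorithm

The proof of (1.1) is complete. We now show that line (∗) affects only the orientation of the target. The rotation $R$ below also appears in the study of scale invariance; compare [9, Sect. 2.3].

**Proposition 5.1** *At an iterate of Algorithm 1, let $w$ be the scaling point of $(x,s)$ and put $R=P(w)^{-1/2}G$.*

*(i) The map $R$ is an orthogonal automorphism of $\mathcal J$. The step of Algorithm 1 is the step of the printed algorithm for the target $R\bar v$, which has the same eigenvalues as $\bar v$.*

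*(ii) Suppose that $\mathcal J$ is a direct sum of ideals $\mathcal J_i$ with identities $e_i$, and that $\bar v^0=\sum_i\alpha_ie_i$. Then the two algorithms have the same iterates, so Theorem 5.1 holds for the printed algorithm.*

*Proof* (i) Both $G$ and $R$ are products of maps $P(u)$ with $u\in\operatorname{int}\mathcal K$. The fundamental formula $P(P(u)z)=P(u)P(z)P(u)$ [4, Proposition II.3.3] therefore gives $P(Gz)=GP(z)G^*$, and likewise for $R$.

In particular, $P(Ge)s=GG^*s=x$. By Lemma 2.1, $Ge=w$ and $GG^*=P(w)$. Thus $RR^*=I$ and $Re=P(w)^{-1/2}w=e$. It follows that

$$(Rz)^2=P(Rz)e=RP(z)R^*e=R(z^2),$$

so $R$ is an automorphism of $\mathcal J$ and preserves eigenvalues. Substituting $G=P(w)^{1/2}R$ in (3.1)–(3.3) gives the same equations for the scaling $P(w)^{1/2}$ and the elements $Rv$, $Rd_x$, $Rd_s$, $R\bar v$.

(ii) Every $P(u)$ maps each $\mathcal J_i$ into itself, and so does $R$. Hence $Re=e$ forces $Re_i=e_i$, and $R\bar v=\bar v$ at every iteration. ∎

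Part (ii) includes LO with arbitrary positive weights, and the central path over any symmetric cone.

## 6 A Numerical Example

This section shows that Theorem 5.2 of [7] fails for the printed algorithm, even when the start is exactly on target.

Let $\mathcal J$ be the algebra of real symmetric $2\times2$ matrices, so that $P(u)z=uzu$. Put

$$N=10^4,\qquad V=\begin{pmatrix}N&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Take the single constraint $\mathrm{Tr}(B^{-2}x)=N+1$ and the cost $c=B^{-1}VB^{-1}$. The dual slacks are then

$$s=B^{-1}(V-yI)B^{-1},$$

and $s\in\mathcal K$ exactly when $y\le1$.

Start from $x^0=BVB$, $y^0=0$, $s^0=c$. The scaling point is $B^2$, and $v^0=V$. Choose $\bar v^0=V$, $\epsilon=1$ and the default value $\theta=1/(4\sqrt2N)$. Condition (4.1) holds with $\sigma=0$.

**Proposition 6.1** *On this instance, the third iteration of the printed algorithm produces a pair $(x,s)\notin\mathcal K\times\mathcal K$.*

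*Proof* The first step is zero. In the second iteration, (3.2) reads $\mathrm{Tr}\,d_x=0$, $d_s=-\Delta y\,I$ and $d_x+d_s=-2\theta V$. Therefore

$$d_x=\theta(N-1)\operatorname{diag}(-1,1),\qquad d_s=-\theta(N+1)I.$$

The scaling point of $(V+d_x,V+d_s)$ is $D^2$, where $D=\operatorname{diag}(\delta_1,\delta_2)$ is positive and

$$\delta_1^4=\frac{N-\theta(N-1)}{N-\theta(N+1)},\qquad\delta_2^4=\frac{1+\theta(N-1)}{1-\theta(N+1)}.$$

Both numbers $\theta(N\pm1)$ lie in $(0.176,0.177)$. Hence $1<\delta_1<1.001$ and $\delta_2>1.09$.

The new iterates $B(V+d_x)B$ and $B^{-1}(V+d_s)B^{-1}$ have scaling point $w=BD^2B$. Define $\phi\in(0,\pi/2)$ and $Q$ by

$$\tan\phi=\frac{\delta_2-\delta_1}{2(\delta_1+\delta_2)}>\frac1{50},\qquad Q=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$

The matrix $QDB$ is symmetric by the choice of $\phi$. Its first entry and its determinant are positive, and $(QDB)^\top QDB=w$. Thus $w^{1/2}=QDB=BDQ^\top$.

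For every dual slack $s\in\mathcal K$ we now have $w^{1/2}sw^{1/2}=QD(V-yI)DQ^\top$ with $y\le1$. Consequently,

$$(w^{1/2}sw^{1/2})_{22}\ge(N-1)\,\delta_1^2\sin^2\phi>\frac{9999}{2501}>3.\tag{6.1}$$

The gap after two iterations exceeds $(N-1)^2>\epsilon$, so a third step is taken, with target $(1-\theta)^2V$. By (5.1), its result $(x,s)$ satisfies

$$w^{-1/2}xw^{-1/2}+w^{1/2}sw^{1/2}=2(1-\theta)^2V.$$

The $(2,2)$ entry on the right is less than $2$. If $x,s\in\mathcal K$, then (6.1) makes the same entry on the left greater than $3$, a contradiction. ∎

The printed algorithm can therefore neither continue nor return a feasible pair. Algorithm 1 reaches the required accuracy on this instance by Theorem 5.1.

**Remark 6.1** The faulty step in [7] is in its Lemma 5.3. There $(v^+)^2$ is replaced by $(v+d_x)\circ(v+d_s)$ inside the norm $\|\bar v^2-(v^+)^2\|$. The preceding lemmas control only the eigenvalues of $v^+$, and these do not determine its distance from a general target. In the second iteration above, $\sigma(v,\bar v)<0.18$, whereas (6.1) gives $\sigma(v^+,\bar v)>2$ for the printed algorithm.

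## 7 Conclusion

With the scaling kept in product form, the bound (1.1) and quadratic convergence follow from the identity (1.2) and the order of the cone. This proves Kheirfam's theorem as printed for LO and for the central path. For general weights the printed statement is false, and line (∗) restores it with the same parameters and the same bound.

It remains to determine for which ratios $\lambda_{\max}(\bar v^0)/\lambda_{\min}(\bar v^0)$ the printed algorithm is always safe. It would also be useful to know whether (1.2) shortens the analysis of infeasible full NT-step methods.
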